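# Sample Complexity of Node Partitions in General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition of an observed graph into $K$ classes is summarized by the class sizes and the total edge weight between each pair of classes. In this paper, we ask when every such summary, however the partition was found, is close to the summary of a partition of the population, and conversely. For $n$ vertices sampled from an arbitrary dense graph model, we prove that the expected $\ell_1$ error is $O(\sqrt{K\log^3K/n})$, and that no estimator improves on $\sqrt{K/n}$. It follows that least-squares block models obey a sharp oracle inequality at the same rate, and that $O(K\log^3K/\varepsilon^2)$ vertices suffice to estimate the distance to all partition properties of order $K$ at once. We show that testing a single such property can require $\Omega(K/(\varepsilon^2\log K))$ vertices. We also construct models with $K/n\to0$ in which the sample contains spurious communities, so the logarithm cannot be removed entirely.

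## 1 Introduction

Networks are often observed through a sample of their vertices. A common analysis divides the $n$ observed vertices into $K$ classes, then reports the size of each class and the strength of connection between classes. We call this summary the *profile* of the partition. Cut values, modularity, and the fit of a stochastic block model are all functions of the profile.

The partition is chosen from $K^n$ candidates after the graph has been seen, so its profile may be an artifact of the sample. This raises a generalization problem. How large must $n$ be for every sample profile to be within $\varepsilon$ of a population profile, and conversely, when nothing is assumed about the population?

The problem has been studied from several directions.

- In graph limit theory, the two sets of profiles are known to converge, with a rate that is logarithmic in $n$ (Borgs et al., 2012). See Janson et al. (2026) for recent work on limits of partitions.
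- In statistics, Choi and Wolfe (2014) obtained an oracle inequality at rate $n^{-1/4}$, and Choi (2017) matched profiles in Euclidean norm at rate $K/\sqrt n$, up to a logarithm of $n$. Both results concern bipartite data, whose rows and columns are sampled independently.
- In property testing, this is the general partition problem of Goldreich et al. (1998), whose tester is exponential in $K$. Shapira and Stagni (2024) proved that the complexity is polynomial in $K/\varepsilon$, without determining the polynomial. Related sampling statements appear in Fischer et al. (2010) and Hoppen et al. (2017).

For Max-Cut and for constraint satisfaction over a fixed alphabet, the sample size of about $\varepsilon^{-4}$ due to Alon et al. (2003) was recently reduced to $O(\varepsilon^{-2})$ (Bender and Krauthgamer, 2026; Bei and Wu, 2026). For pairwise constraints, such a result controls the optimum of one fixed linear function of the profile, with $K$ constant. The set of profiles is not convex, so linear functions do not determine it, and its dimension grows like $K^2$.

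Here we solve the problem up to a power of $\log K$: the required number of vertices is $K/\varepsilon^2$. The upper bound has no logarithm of $n$ or $1/\varepsilon$, and it covers binary graphs, weighted graphs, and bounded distance or kernel matrices. We derive from it the rate for fitting a misspecified block model and the vertex complexity of the general partition problem, and we prove lower bounds for both.

The proof works with the vector of class-wise similarities of each vertex. Up to normalization, this is the encoder embedding of Shen et al. (2023), in the form given for general pairwise functions by Shen (2024). The profile is quadratic in the labels while the embedding is linear, so embeddings can be matched by convex duality, as Choi (2017) did for bipartite data. Two further steps are needed. We match embeddings in a norm that depends on the sample, which handles graphs whose rows and columns are the same vertices. We then bound the resulting empirical process with a loss that is only polylogarithmic in $K$.

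## 2 General Graph Model and Partition Profile

### 2.1 Model Definition

Let $(\mathcal X,\mu)$ be a probability space, let $\kappa:\mathcal X^2\to[0,1]$ be symmetric and measurable, and let $\rho\in(0,1]$ be a known sparsity factor. Draw $X_1,\dots,X_n$ independently from $\mu$, and write $\mu_n$ for their empirical measure.

We observe a symmetric matrix $\mathbf A\in[0,1]^{n\times n}$ with zero diagonal. Given the $X_i$, its entries above the diagonal are independent, with

$$E(\mathbf A_{ij}\mid X_1,\dots,X_n)=\rho\,\kappa(X_i,X_j).$$

The dense case is $\rho=1$.

### 2.2 Examples

- **Graphon model:** $\mathbf A_{ij}$ is a Bernoulli variable. When $\kappa$ is a step function with $K$ steps, this is a stochastic block model.
- **Distance or kernel matrix:** $\mathbf A_{ij}=\kappa(X_i,X_j)$, after rescaling to $[0,1]$. Positive definiteness is not required.
- **Vertex sample of a fixed graph:** $\mu$ is uniform on the $N$ vertices of a simple graph $G$, and $\kappa$ is its adjacency matrix.

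### 2.3 The Profile and the Embedding

Let $\Delta_K\subset\mathbb R^K$ be the probability simplex. A *sample labeling* is a tuple $s\in\Delta_K^n$. A *population labeling* is a measurable map $f:\mathcal X\to\Delta_K$, which assigns $x$ to class $k$ with probability $f_k(x)$. A labeling is *hard* if all its values are standard basis vectors.

**Definition 1.** The profile of a labeling is the pair $p=(\pi,Q)$, where

$$\pi(s)=\frac1n\sum_i s_i,\qquad Q(s)=\frac1{n^2}\sum_{i,j}\kappa(X_i,X_j)\,s_is_j^T,$$

$$\pi(f)=\int f\,d\mu,\qquad Q(f)=\iint\kappa(x,u)f(x)f(u)^T\,d\mu(x)\,d\mu(u).$$

Its embedding is the map from $\mathcal X$ to $\mathbb R^K$ given by

$$Z_s(u)=\frac1n\sum_i\kappa(u,X_i)s_i,\qquad Z_f(u)=\int\kappa(u,x)f(x)\,d\mu(x).$$

Write $\mathcal P_K$ for the set of all population profiles. We compare profiles by

$$d(p,p')=2\|\pi-\pi'\|_1+\|Q-Q'\|_1,$$

where both norms are entrywise sums, and we write $d_H$ for the corresponding Hausdorff distance between sets. We compare embeddings in the norm

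$$\|Z\|_\nu^2=\int\|Z(u)\|_2^2\,d\nu(u),\qquad \nu=\frac{\mu+\mu_n}{2}.$$

Two elementary facts will be used repeatedly. First, the embedding controls the profile. With $D=Z_s-Z_f$, the symmetry of $\kappa$ makes the mixed terms cancel in

$$Q(s)-Q(f)=\frac1n\sum_i s_iD(X_i)^T+\int D(u)f(u)^T\,d\mu(u).$$

Therefore

$$\|Q(s)-Q(f)\|_1\le2\int\|D\|_1\,d\nu\le2\sqrt K\,\|Z_s-Z_f\|_\nu. \tag{1}$$

The same computation applies to two population labelings, with $\mu$ in place of $\nu$.

Second, classes can be resized. Given $f$ and $\pi'\in\Delta_K$, move mass $\delta=\|\pi(f)-\pi'\|_1/2$ from classes that are too large to classes that are too small. A random pair of points changes its labels with probability at most $2\delta$. The new labeling $f'$ thus satisfies

$$\pi(f')=\pi',\qquad\|Q(f')-Q(f)\|_1\le2\|\pi(f)-\pi'\|_1. \tag{2}$$

On a graph with $N$ vertices, $f'$ can be taken hard if $f$ is hard and $N\pi'$ is integral.

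### 2.4 Sample Method

- **Input:** The matrix $\mathbf A$, the factor $\rho$, and the number of classes $K$.
- **Step 1:** For each hard sample labeling $y$, form the one-hot matrix $\mathbf Y\in\{0,1\}^{n\times K}$.
- **Step 2:** Compute $\hat Q(y)=\mathbf Y^T\mathbf A\mathbf Y/(n^2\rho)$ and set $\hat p(y)=(\pi(y),\hat Q(y))$.
- **Output:** The set $\hat{\mathcal P}_K$ of all observed profiles $\hat p(y)$.

Our concern is sample size, and we make no claim about the cost of this enumeration. A bound on $d_H(\hat{\mathcal P}_K,\mathcal P_K)$ applies in particular to the single partition returned by any community detection algorithm.

## 3 Convergence Theorems

### 3.1 Assumptions

Throughout, $2\le K\le n$, and $C,c$ denote positive absolute constants whose values may change. We take $\mathcal X$ to be a standard Borel space, so that the suprema below can be restricted to countable dense families and are measurable. We assume no smoothness or block structure for $\kappa$, and no lower bound on class sizes.

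### 3.2 Maxima of Linear Functions

We begin with a bound on a Rademacher average. Contraction arguments give this bound with $\sqrt K$ in place of $\log^{3/2}K$ (Biau et al., 2008; Maurer, 2016). Covering and perturbation arguments for maxima introduce powers of $\log n$ (Foster and Rakhlin, 2019; Appert and Catoni, 2021). We use chaining of mutual information (Asadi et al., 2018; Zhou et al., 2022), with a separate noise schedule for each principal direction.

**Theorem 1.** *Let $x_1,\dots,x_n$ lie in a real Hilbert space, and let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. Then*

$$E\sup_{\sum_k\|t_k\|^2\le1}\ \sum_{i=1}^n\epsilon_i\max_{k\le K}\langle t_k,x_i\rangle\le C\log^{3/2}K\,\Big(\sum_i\|x_i\|^2\Big)^{1/2}.$$

*Proof.* Restrict to the span of the $x_i$, and use an orthonormal eigenbasis of $\sum_ix_ix_i^T$. In these coordinates,

$$\sum_ix_{ij}x_{ij'}=\sigma_j^2\,1(j=j'),\qquad\sigma_j>0.$$

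Let $T$ be the matrix with rows $t_k$, and denote its columns by $T_j\in\mathbb R^K$. Define

$$\phi_i(T)=\max_k(Tx_i)_k,\qquad \mathcal N(T)^2=\sum_i\|Tx_i\|_\infty^2.$$

Then $\mathcal N$ is a norm, and $\|\phi(T)-\phi(T')\|_2\le\mathcal N(T-T')$. The choice of basis gives

$$\mathcal N(T)^2\le\sum_i\|Tx_i\|_2^2=\sum_j\sigma_j^2\|T_j\|^2. \tag{3}$$

Put $L=\log(2K)\ge1$. The maximum of $K$ squared standard normal variables has mean at most $4L$. Hence, if $G$ has independent centered normal entries with variance $v_j$ in column $j$,

$$E\,\mathcal N(G)^2\le4L\sum_j\sigma_j^2v_j. \tag{4}$$

Now let $T=T(\epsilon)$ attain the supremum. Set $r_j^2=E\|T_j\|^2$ and $w_j=r_j\sigma_j$. These numbers are deterministic, and $\sum_jr_j^2\le1$. Columns with $r_j=0$ vanish and will be ignored.

For $m\in\mathbb Z$, put $u_{mj}=2^mw_j$, and call column $j$ *active* at level $m$ if $u_{mj}\ge1$. Let $W_j$ be standard Brownian motions in $\mathbb R^K$, independent of each other and of $\epsilon$. For active columns, define

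$$T^m_j=T_j+W_j(v_{mj}),\qquad v_{mj}=\frac{r_j^2}{u_{mj}\sqrt L}\min\Big(1,\frac K{u_{mj}}\Big).$$

Set the other columns of $T^m$ to zero. Then $T^m=0$ for all sufficiently negative $m$, and $T^m\to T$ in mean square as $m\to\infty$. With $V_m=\phi(T^m)-\phi(T^{m-1})$, we obtain

$$E\langle\epsilon,\phi(T)\rangle=\sum_mE\langle\epsilon,V_m\rangle.$$

If $\epsilon'$ is an independent copy of $\epsilon$, then $E\exp(\lambda\langle\epsilon',V_m\rangle-\lambda^2\|V_m\|^2/2)\le1$ for every $\lambda$. The Donsker–Varadhan inequality with $\lambda=2^m$ therefore gives

$$E\langle\epsilon,V_m\rangle\le2^{-m}I(\epsilon;V_m)+2^{m-1}E\|V_m\|^2, \tag{5}$$

where $I$ denotes mutual information.

The variance $v_{mj}$ decreases with $m$. So $T^{m-1}$ is obtained from $T^m$ by erasing some columns and adding Brownian increments independent of $(\epsilon,T^m)$. Data processing and the capacity bound for the Gaussian channel yield

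$$I(\epsilon;V_m)\le I(\epsilon;T^m)\le\sum_{j:\,u_{mj}\ge1}\frac K2\log\Big(1+\frac{r_j^2}{Kv_{mj}}\Big). \tag{6}$$

The difference $T^m-T^{m-1}$ is the sum of two matrices. One consists of the columns $T_j$ that have just become active. The other has independent normal entries, with variance at most $3v_{mj}$ in each active column, because $v_{m-1,j}\le4v_{mj}$. By (3) and (4),

$$E\|V_m\|^2\le2\sum_{j:\,1\le u_{mj}<2}w_j^2+24L\sum_{j:\,u_{mj}\ge1}\sigma_j^2v_{mj}. \tag{7}$$

Insert (6) and (7) into (5), and collect the terms of a fixed column $j$. Write $u=u_{mj}$, so that $2^m=u/w_j$.

- The first sum in (7) contributes once, and at most $2w_j$.
- The second sum in (7) contributes $12\sqrt L\,w_j\min(1,K/u)$ at each active level.
- The sum in (6) contributes at most $\sqrt L\,w_j/2$ when $u\le K$. When $u=Kz$ with $z>1$, it contributes
$$\frac{w_j}{2z}\log(1+\sqrt L\,z^2)\le\sqrt L\,w_j\,\frac{\log(1+z^2)}{2z}.$$

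The value $u$ doubles from one level to the next. At most $1+\log_2K$ active levels have $u\le K$, and all later levels together contribute at most $C\sqrt L\,w_j$. Column $j$ thus contributes at most $CL^{3/2}w_j$ in total. Finally, by the Cauchy–Schwarz inequality,

$$\sum_jw_j\le\Big(\sum_j\sigma_j^2\Big)^{1/2}=\Big(\sum_i\|x_i\|^2\Big)^{1/2}.\qquad\square$$

The chain may have many levels, but each principal direction is charged for only $O(\log K)$ of them. This is why no logarithm of $n$ appears.

### 3.3 Matching the Embedding

We next show that arbitrary labels on the sample produce nearly the same embedding as some labeling of the population.

**Theorem 2.** *There is a random variable $\Gamma$, depending only on $X_1,\dots,X_n$, such that*

$$E\,\Gamma\le C\,\frac{\log^{3/2}K}{\sqrt n}$$

*and the following holds. For every sample labeling $s$, there is a population labeling $f$ with*

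$$\pi(f)=\pi(s),\qquad\|Z_s-Z_f\|_\nu\le\Gamma.$$

*Conversely, for every $f$ there is an $s$ with the same two properties.*

*Proof.* For $t\in L_2(\nu;\mathbb R^K)$ with $\|t\|_\nu\le1$ and $b\in\mathbb R^K$, put

$$h(x)=\int\kappa(x,u)t(u)\,d\nu(u)+b,\qquad\varphi_{t,b}(x)=\max_kh_k(x).$$

Define

$$\Gamma=\sup_{t,b}\Big|\int\varphi_{t,b}\,d(\mu_n-\mu)\Big|.$$

We first prove the matching property. By Fubini's theorem,

$$\begin{aligned}
\Psi&:=\langle t,Z_s-Z_f\rangle_\nu+\langle b,\pi(s)-\pi(f)\rangle\\
&=\frac1n\sum_i\langle s_i,h(X_i)\rangle-\int\langle f,h\rangle\,d\mu.
\end{aligned}$$

Fix $s$. The population labelings form a convex, weakly compact subset of $L_2(\mu;\mathbb R^K)$. The function $\Psi$ is affine and weakly continuous in $f$, and linear and continuous in $(t,b)$. The minimax theorem (Sion, 1958) gives

$$\min_f\sup_{t,b}\Psi=\sup_{t,b}\Big(\frac1n\sum_i\langle s_i,h(X_i)\rangle-\int\varphi_{t,b}\,d\mu\Big)\le\Gamma.$$

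The supremum on the left equals $\|Z_s-Z_f\|_\nu$ when the class sizes agree, and is infinite otherwise. Also $\Gamma\le2$, since each $\varphi_{t,b}$ has oscillation at most $2$. This proves the first assertion. For the converse, fix $f$ and apply the same argument to $-\Psi$, minimizing over $s\in\Delta_K^n$.

It remains to bound $E\,\Gamma$. The functions $\varphi_{t,b}$ depend on the sample through $\nu$, so we enlarge the class before symmetrizing. Let $X_1',\dots,X_n'$ be an independent sample with empirical measure $\mu_n'$, and put

$$\bar\nu=\frac\mu2+\frac{\mu_n+\mu_n'}4.$$

Since $\nu\le2\bar\nu$, the function $\bar t=t\,d\nu/d\bar\nu$ satisfies $\|\bar t\|_{\bar\nu}^2\le2$, and

$$\varphi_{t,b}(x)=\max_k\big(\langle\bar t_k,\kappa(x,\cdot)\rangle_{\bar\nu}+b_k\big). \tag{8}$$

Adding a constant to $\varphi_{t,b}$ has no effect on $\Gamma$, so shift $b$ until $\max_k(b_k-\|\bar t_k\|_{\bar\nu})=0$. Because $\|\kappa(x,\cdot)\|_{\bar\nu}\le1$, the function (8) is then nonnegative. Any $b_k<-\|\bar t_k\|_{\bar\nu}$ can now be raised to $-\|\bar t_k\|_{\bar\nu}$ without changing the function. We may therefore assume $|b_k|\le\|\bar t_k\|_{\bar\nu}$ for every $k$.

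Let $\Phi$ be the class of all functions (8) with $\sum_k(\|\bar t_k\|_{\bar\nu}^2+b_k^2)\le4$. It contains every $\varphi_{t,b}$ up to an additive constant, and it contains zero. It is also unchanged when any $X_i$ is exchanged with $X_i'$. Jensen's inequality and random exchanges give

$$\begin{aligned}
E\,\Gamma&\le E\sup_{\varphi\in\Phi}\Big|\frac1n\sum_i\big(\varphi(X_i)-\varphi(X_i')\big)\Big|\\
&=E\sup_{\varphi\in\Phi}\Big|\frac1n\sum_i\epsilon_i\big(\varphi(X_i)-\varphi(X_i')\big)\Big|\\
&\le\frac4n\,E\sup_{\varphi\in\Phi}\sum_i\epsilon_i\varphi(X_i).
\end{aligned}$$

Condition on both samples and apply Theorem 1 in $L_2(\bar\nu)\oplus\mathbb R$ to the vectors $x_i=(\kappa(X_i,\cdot),1)$. They satisfy $\|x_i\|^2\le2$, and the bound follows. $\square$

### 3.4 Convergence of Profiles

We can now state the main result.

**Theorem 3.** *For every model of Section 2.1,*

$$E\,d_H(\hat{\mathcal P}_K,\mathcal P_K)\le C\,\eta_{n},\qquad \eta_n=\sqrt{\frac{K\log^3K}n}+\sqrt{\frac{n\log K+K^2}{n^2\rho}}.$$

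*In particular, the bound is $C\sqrt{K\log^3K/n}$ whenever $\rho\ge\max(1/K,K/n)$.*

*Proof.* For each hard sample labeling $y$, Theorem 2 and (1) give an $f$ with $d(p(y),p(f))\le2\sqrt K\,\Gamma$.

Conversely, given $f$, take $s$ from Theorem 2. Draw hard labels $y_i$ independently with mean $s_i$. With expectations over this rounding only,

$$E\|\pi(y)-\pi(s)\|_2^2\le\frac1n,\qquad E\|Z_y(u)-Z_s(u)\|_2^2\le\frac1n\quad\text{for every }u. \tag{9}$$

By (1), some outcome $y$ satisfies

$$d(p(y),p(f))\le2\sqrt K\,\Gamma+4\sqrt{K/n}.$$

It remains to bound the edge noise $\xi=\max_y\|\hat Q(y)-Q(y)\|_1$. Writing the norm as a maximum over symmetric sign matrices $J$, we have

$$\xi\le\frac1n+\frac2{n^2\rho}\max_{y,J}\sum_{i<j}(y_i^TJy_j)\big(\mathbf A_{ij}-\rho\kappa(X_i,X_j)\big).$$

Given the latent variables, the summands are independent, centered, bounded by $1$, and have variance at most $\rho$. The logarithm of the number of pairs $(y,J)$ is at most $n\log K+K^2$. Bernstein's inequality and a union bound give

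$$E\,\xi\le\frac1n+C(\sqrt a+a),\qquad a=\frac{n\log K+K^2}{n^2\rho}. \tag{10}$$

Moreover $\xi\le1+\|\mathbf A\|_1/(n^2\rho)$, so $E\,\xi\le2$ and the term linear in $a$ can be dropped. Combining these bounds proves the theorem. $\square$

### 3.5 Block Model Fitting and Partition Testing

A block model consists of proportions $\pi\in\Delta_K$ and a symmetric matrix $B\in[0,1]^{K\times K}$. Its population risk is

$$R(\pi,B)=\inf_{f:\,\pi(f)=\pi}\ \sum_{k,l}\iint f_k(x)f_l(u)\big(\kappa(x,u)-B_{kl}\big)^2\,d\mu(x)\,d\mu(u).$$

This is the usual squared graphon distance $\delta_2^2$ between $\kappa$ and the block model, written in terms of couplings.

**Theorem 4.** *Let $(\hat y,\hat B)$ minimize $\sum_{i,j}(\mathbf A_{ij}/\rho-y_i^TBy_j)^2$ over hard labelings $y$ and symmetric $B\in[0,1]^{K\times K}$. Then*

$$E\,R(\pi(\hat y),\hat B)\le\inf_{\pi,B}R(\pi,B)+C\eta_n.$$

*Proof.* Define

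$$\ell_B(\pi,Q)=\sum_{k,l}\big(\pi_k\pi_lB_{kl}^2-2B_{kl}Q_{kl}\big).$$

This function is $2$-Lipschitz with respect to $d$, and

$$R(\pi,B)=\|\kappa\|_2^2+\inf_{f:\,\pi(f)=\pi}\ell_B(p(f)).$$

Let $\mathcal P'\subset\Delta_K\times\mathbb R^{K\times K}$ be any nonempty compact set. Let $(p',B')$, with $p'=(\pi',Q')$, minimize $\ell_B(p)$ over $p\in\mathcal P'$ and $B$. Take any $\delta>d_H(\mathcal P',\mathcal P_K)$.

Some population profile lies within $\delta$ of $p'$. By (2), there is then an $f'$ with $\pi(f')=\pi'$ and $\|Q(f')-Q'\|_1\le\delta$. Hence

$$R(\pi',B')\le\|\kappa\|_2^2+\ell_{B'}(p')+2\delta.$$

Every population profile also lies within $\delta$ of $\mathcal P'$, so $\ell_{B'}(p')\le\inf_{f,B}\ell_B(p(f))+2\delta$. Letting $\delta$ decrease, we get

$$R(\pi',B')\le\inf R+4\,d_H(\mathcal P',\mathcal P_K). \tag{11}$$

The least-squares objective equals $n^2\ell_B(\hat p(y))$ plus a constant. Apply (11) with $\mathcal P'=\hat{\mathcal P}_K$, and then Theorem 3. $\square$

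The approximation error enters with constant one, so the bound remains informative when no block model fits well.

Next, a *partition property of order $K$* specifies, for each $N$, a set $\mathcal S_N$ of allowed profiles. An $N$-vertex graph has the property if one of its hard labelings has a profile in $\mathcal S_N$. This includes all interval constraints on class sizes, edge counts, and edge densities. We discard from $\mathcal S_N$ the profiles that no $N$-vertex graph attains, and assume that some profile remains.

The *distance* from $G$ to the property is the least fraction of the $N^2$ adjacency entries that must be changed to obtain it.

**Theorem 5.** *Let $\varepsilon\in(0,1)$, $n=\lceil CK\log^3K/\varepsilon^2\rceil$, and let $G$ have $N\ge n$ vertices. Sample $n$ vertices uniformly with replacement. With probability at least $2/3$, simultaneously for all partition properties of order $K$, the quantity*

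$$\min\{d(\hat p,p):\hat p\in\hat{\mathcal P}_K,\ p\in\mathcal S_N\}$$

*is within $\varepsilon$ of the distance from $G$ to the property.*

*Proof.* Let $\mathcal P^{\rm hard}$ be the set of profiles of hard labelings of $G$. We claim that the distance from $G$ to the property equals

$$\min\{d(p',p):p'\in\mathcal P^{\rm hard},\ p\in\mathcal S_N\}. \tag{12}$$

Changing a fraction $\delta$ of the entries moves the profile of a fixed labeling by at most $\delta$. So the distance is at least (12).

In the other direction, take $p'$ and $p$ as in (12). Use (2) to resize the labeling behind $p'$ to the class sizes of $p$. Its matrix $Q$ is then within $d(p',p)$ of the matrix of $p$. Add or delete edges within each class and between each pair of classes until the counts agree. This is possible because some graph with these class sizes attains $p$, and it proves the claim.

The rounding in (9), applied to the $N$ vertices of $G$, gives $d_H(\mathcal P^{\rm hard},\mathcal P_K)\le4\sqrt{K/N}$. The estimation error for every property is therefore at most

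$$d_H(\hat{\mathcal P}_K,\mathcal P_K)+4\sqrt{K/n}.$$

Theorem 3 with $\rho=1$ and Markov's inequality complete the proof. $\square$

## 4 Lower Bounds

### 4.1 Estimation

We use the following result of Klopp et al. (2017, Section 3). For binary graphs with $\rho=1$ and $2\le K\le n$, every graphon estimator has expected $\delta_2^2$ loss at least $c\sqrt{K/n}$ on some $K$-step graphon.

**Theorem 6.** *For binary graphs, every $\rho\in(0,1]$, and every estimator $\mathcal P'(\mathbf A)$ whose values are nonempty compact subsets of $\Delta_K\times\mathbb R^{K\times K}$,*

$$\sup_{\mu,\kappa}E\,d_H(\mathcal P'(\mathbf A),\mathcal P_K)\ge c\sqrt{K/n}.$$

*Proof.* A graph with factor $\rho$ can be simulated from a graph with factor $1$ by deleting edges independently, so it suffices to treat $\rho=1$. For a $K$-step graphon, $\inf R=0$. By (11), the estimator $\mathcal P'$ then yields a block model with $\delta_2^2$ loss at most $4d_H(\mathcal P',\mathcal P_K)$. The quoted bound applies. $\square$

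Thus Theorems 3 and 4 are minimax optimal within a factor $\log^{3/2}K$ whenever $\rho\ge\max(1/K,K/n)$.

### 4.2 Testing

Testing one property could be easier than estimating all profiles. We show that in the worst case it saves only logarithmic factors. An *$\varepsilon$-tester* accepts graphs with the property and rejects graphs at distance more than $\varepsilon$, each with probability at least $2/3$.

The proof embeds the estimation of distance to uniformity (Valiant and Valiant, 2011; Jiao et al., 2018) into a partition property. It uses a standard consequence of Bernstein's theorem on approximating $|z|$ (Cai and Low, 2011). For an absolute constant $c_0>0$ and every even $L\ge2$, there are probability measures $\lambda_0,\lambda_1$ on $[-1,1]$ that have equal moments up to order $L$ and satisfy

$$\int|z|\,d\lambda_1-\int|z|\,d\lambda_0\ge c_0/L. \tag{13}$$

**Theorem 7.** *Let $K\ge C$ and $0<\varepsilon\le c/\log K$. There is a partition property of order $K$ such that, for all large $N$, every $\varepsilon$-tester must inspect at least $cK/(\varepsilon^2\log K)$ vertices, even if it is adaptive.*

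*Proof.* Let $m=4^r$ be the largest power of four less than $K$. Identify $[m]$ with $\mathbb F_2^r\times\mathbb F_2^r$, and set

$$H_{(a,b),(a',b')}=a\cdot b'+a'\cdot b\pmod 2.$$

The matrix $H$ is symmetric with zero diagonal, and any two of its rows differ in exactly $m/2$ places.

For $\tau\le1/8$, consider the following property. The vertices can be divided into $V_0,V_1,\dots,V_m$ such that $|V_0|\le\tau N$ and, for all $k,l\ge1$, we have $|V_k|\le N/m$ and every adjacency entry between $V_k$ and $V_l$ equals $H_{kl}$. Any further classes are required to be empty.

Let $G$ have $N_k$ vertices of type $k\in[m]$, with adjacency given by $H$, and put

$$\Lambda(G)=\sum_k(N_k/N-1/m)_+.$$

If $\Lambda(G)\le\tau-m/N$, then $G$ has the property, since the surplus vertices fit into $V_0$.

Conversely, suppose $G$ is within $\varepsilon$ of a graph $G'$ with the property. Call a vertex bad if its rows in $G$ and $G'$ differ in more than $N/8$ places. At most $8\varepsilon N$ vertices are bad. In $G'$, vertices from different classes among $V_1,\dots,V_m$ have rows differing in at least $(1/2-\tau)N\ge3N/8$ places. Two vertices of the same type that are not bad have rows in $G'$ differing in at most $N/4$ places. So the vertices of one type that are neither bad nor in $V_0$ all lie in one class, and there are at most $N/m$ of them. It follows that

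$$\Lambda(G)\le\tau+8\varepsilon. \tag{14}$$

We now define two random graphs. Let $L=\log_2m+4$ and $\theta=40\varepsilon L/c_0$. Under hypothesis $e\in\{0,1\}$, draw $z_1,\dots,z_{m/2}$ independently from $\lambda_e$. Give types $2j-1$ and $2j$ the probabilities $(1\pm\theta z_j)/m$, and draw the types of the $N$ vertices independently.

As $N\to\infty$, $\Lambda(G)$ converges to $\Lambda_\infty=(\theta/m)\sum_j|z_j|$. By (13), the mean of $\Lambda_\infty$ is larger under hypothesis $1$ by at least $20\varepsilon$. Its standard deviation is at most $\theta/\sqrt m$, which is below $\varepsilon/10$ for large $K$.

Set $\tau=E_0\Lambda_\infty+2\varepsilon$. The condition on $\varepsilon$ ensures that $\theta\le1$ and $\tau\le1/8$. By Chebyshev's inequality and (14), for large $N$ the graph has the property under hypothesis $0$, and is at distance more than $\varepsilon$ under hypothesis $1$, each with probability at least $0.98$.

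Reveal to the tester the type of each vertex it inspects. A tester that inspects $n$ vertices then sees at most $n$ independent draws from the type distribution. The sequence of pair indices has the same law under both hypotheses, so condition on it. Different pairs then give independent observations.

If pair $j$ occurs $n_j$ times, we observe signs $\omega_1,\dots,\omega_{n_j}$ whose density with respect to uniform signs is $\int\prod_i(1+\theta z\omega_i)\,d\lambda_e(z)$. By Parseval's identity and the matching moments, the total variation distance $\delta_j$ between the two hypotheses satisfies

$$\delta_j^2\le\sum_{l>L}\binom{n_j}l\theta^{2l}.$$

We have $E\binom{n_j}l=\binom nl(2/m)^l\le(6n/(ml))^l$. If $n\le mL/(24\theta^2)$, it follows that $E\,\delta_j^2\le\sum_{l>L}4^{-l}\le4^{-L}$.

The total variation distance between the full observations is then at most $(m/2)2^{-L}=1/32$. A tester would distinguish them with advantage more than $0.3$. Hence $n>mL/(24\theta^2)\ge cK/(\varepsilon^2\log K)$. $\square$

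### 4.3 Necessity of a Logarithmic Factor

For a dense model with only $K$ latent types, comparing type frequencies gives the rate $\sqrt{K/n}$ with no logarithm. One might expect that $K/n\to0$ is enough for every model. The next theorem shows that it is not.

The construction covers a random set by small sets lying inside it, in the spirit of the lower bound for $k$-fold unions of Eisenstat and Angluin (2007). It represents these sets by the parity sketch for Hamming distance of Kushilevitz et al. (2000).

**Theorem 8.** *There is a sequence of dense models, with $K\to\infty$ and $n\ge cK\sqrt{\log K}$, along which $d_H(\hat{\mathcal P}_K,\mathcal P_K)\ge c$ with probability tending to one.*

*Proof.* Let $r\to\infty$, $M=20^r$ and $m=r^3$.

*The model.* Let $\mathcal W$ be the set of strings obtained from a word in $[M]^r$ by replacing exactly one letter with a blank. For $w\in[M]^r$, let $S(w)\subset\mathcal W$ consist of the $r$ strings at Hamming distance one from $w$. Each $x\in\mathcal W$ lies in $M$ such sets, and these are disjoint apart from $x$.

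Define a random sign function $\psi$ on strings as follows. Keep each position with probability $1/2$, give an independent uniform sign to each pair of a position and a symbol, and multiply the signs at the kept positions. Then $E\,\psi(x)\psi(w)=2^{-\operatorname{dist}(x,w)}$. There are $e^{O(r^2)}$ pairs $(x,w)$, so by Hoeffding's inequality we can fix $\psi_1,\dots,\psi_m$ such that, uniformly over these pairs,

$$\frac1m\sum_j\psi_j(x)\psi_j(w)=2^{-\operatorname{dist}(x,w)}+o(1). \tag{15}$$

We also fix a symmetric sign matrix $H$ of order $m$ that is *rigid*, in the following sense. Every map $\sigma:[m]\to[m]$ that moves $a\ge m^{2/3}$ points has at least $a^2/100$ ordered pairs with $H_{jl}\ne H_{\sigma(j)\sigma(l)}$.

A random symmetric sign matrix is rigid with high probability. Indeed, the graph joining each moved point $j$ to $\sigma(j)$ is $3$-colorable, so some set $D$ of at least $a/3$ moved points is disjoint from $\sigma(D)$. Given the entries outside $D\times D$, the pairs $j<l$ in $D$ disagree independently with probability $1/2$. The failure probability for $\sigma$ is at most $e^{-cm^{4/3}}$, and there are only $m^m$ maps.

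Let $\mathcal X=\mathcal W\sqcup[m]$, with mass $1/2$ spread uniformly over each part. Put $\kappa=(1+\tilde\kappa)/2$, where for $x,x'\in\mathcal W$ and $j,l\in[m]$,

$$\tilde\kappa(x,x')=0,\qquad\tilde\kappa(x,j)=\psi_j(x),\qquad\tilde\kappa(j,l)=H_{jl}.$$

Take $n=|\mathcal W|/2$ and $K=\lceil8n/r\rceil+m+1$. Then $\log K$ has order $r^2$, so $n\ge cK\sqrt{\log K}$. By (10) the edge noise tends to zero in probability, and it suffices to consider the profiles $p(y)$.

*The sample partition.* Let $U$ be the set of strings that occur among the first $\operatorname{Poisson}(n/2)$ draws from $\mu$. With probability tending to one, all these draws belong to the sample. Each string lies in $U$ independently with probability $q=1-e^{-1/8}>0.11$.

Call $w$ *full* if $S(w)\subset U$. Given $x\in U$, the number of full words with $x\in S(w)$ is binomial with mean $Mq^{r-1}\ge2^r$. By Chernoff's inequality and a union bound, all these numbers are within a factor two of their mean with probability tending to one. A uniformly chosen full word then covers any given $x\in U$ with probability at least $r/(4|U|)$. Since $|U|\le2n$, some collection of at most $\lceil8n/r\rceil$ full words covers at least half of $U$.

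Label each sampled string that is covered by one of the chosen words covering it. Give each sampled copy of $j\in[m]$ the label $j$, and put all remaining vertices into one last class. With probability tending to one, the fraction $\beta$ of the sample labeled by words satisfies

$$\beta\ge\frac{|U|}{2n}=2\mu(U),\qquad\beta\ge0.1. \tag{16}$$

For a profile $(\pi,Q)$, the matrix $\tilde Q=2Q-\pi\pi^T$ is the profile matrix of $\tilde\kappa$. Define

$$F_1=\sum_{j,l}H_{jl}\tilde Q_{jl},\qquad F_2=\sum_{w,j}\psi_j(w)\tilde Q_{wj},$$

where $w$ ranges over the chosen words. Both functions are $2$-Lipschitz with respect to $d$. Since $n/m\to\infty$, the empirical masses on $[m]$ are within $o(1)$ of their population values in $\ell_1$, with probability tending to one. By (15), our sample labeling then has

$$F_1=\tfrac14+o(1),\qquad F_2=\tfrac14\beta+o(1). \tag{17}$$

*No population partition matches it.* Suppose that along a subsequence there are samples with the above properties, and population labelings $f$ whose profiles are within $o(1)$ of the sample profile. These labelings also satisfy (17).

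The labels in $[m]$ have total mass $1/2+o(1)$. If a part $\delta$ of this mass lies on $\mathcal W$, then $F_1\le1/4-\delta^2+o(1)$, because $\tilde\kappa$ vanishes on $\mathcal W^2$. So $\delta=o(1)$. After changing $f$ on mass $o(1)$, the labels in $[m]$ are used on all of $[m]$ and nowhere else.

Draw $\sigma(j)$ from $f(j)$, independently for each $j\in[m]$. Since $F_1=1/4+o(1)$, the expected number of pairs with $H_{jl}\ne H_{\sigma(j)\sigma(l)}$ is $o(m^2)$. By rigidity and Jensen's inequality, $\sigma$ moves $o(m)$ points in expectation. After a further change on mass $o(1)$, every $j\in[m]$ has the label $j$.

All chosen words are full. So for a chosen word $w$, the average in (15) is at most $1/4+o(1)$ when $x\notin U$, and at most $1/2+o(1)$ when $x\in U$. Using (16), we obtain

$$F_2\le\frac12\Big(\frac\beta4+\frac{\mu(U)}4\Big)+o(1)\le\frac{3\beta}{16}+o(1).$$

This contradicts (17), because $\beta\ge0.1$. $\square$

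## 5 Conclusion

We determined, up to a power of $\log K$, how many vertices are needed for the $K$-class partitions of a sampled dense graph to represent those of its population. The answer is $K/\varepsilon^2$, although a profile has about $K^2$ entries and the sample has $K^n$ partitions. The same quantity governs the fitting of misspecified block models and the testing of general partition properties.

The exact power of the logarithm remains open. At a small fixed accuracy, Theorems 3 and 8 place the worst-case sample size needed by $\hat{\mathcal P}_K$ between $K\sqrt{\log K}$, for infinitely many $K$, and $K\log^3K$. Our testing lower bound assumes $\varepsilon\le c/\log K$, and we have not shown that the second term of $\eta_n$ is minimax optimal for very sparse graphs. Another direction is to compute the matching population labeling efficiently from a small number of additional vertices.
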